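# Active Local Learning of Convex Classes Reduces to Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Active local learning evaluates a near-optimal predictor at a requested point using few labels. The existing guarantees for Lipschitz regression cut a Euclidean domain into independent pieces, while those for general classes assume realizability. We give a reduction that applies to every convex class and to arbitrary labels. Suppose that $Q$ nonadaptively chosen labels, read to precision $\gamma$, usually refute any labeling that is far from the class. Then, at fixed accuracy and precision, $Q^{O(\log Q/\gamma)}$ labels suffice to approximate a near-optimal member of the class locally and to estimate the best-in-class error. For tests by linear inequalities, the overhead is polynomial. A lower bound shows that the exponent must grow almost linearly in $1/\gamma$. The method also characterizes the metric spaces on which Lipschitz functions can be learned locally, with direct fallback, from a bounded number of labels. These include all tree, planar and minor-free metrics.

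## 1 Introduction

When the label of a selected point is expensive, a learner can try to predict it from cheaper labels. Active local learning asks that such predictions come from one near-optimal hypothesis, although each uses too few labels to learn that hypothesis. Backurs et al. (2020) achieved this for Lipschitz functions in fixed dimension. They asked which other classes admit local prediction and error estimation.

Anonymous (2027) added label prices and studied two methods. CALL-Lip evaluates a shared Lipschitz predictor. It tolerates arbitrary noise but depends on a partition of the line. CALL-Dis eliminates hypotheses that differ from a purchased label by more than a tolerance $\gamma$. It applies to general classes, but it requires the truth to lie in the class, and its cost bound grows with class complexity. Two questions remain. What property of a class permits local learning without realizability? On which input spaces do Lipschitz functions have it?

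We answer the first question by connecting the two methods. Call a class *testable* if, for every labeling far from it, elimination on a few random labels is likely to leave no hypothesis. Such a test says nothing about the size of the best error or about which hypothesis attains it. Indeed, for general classes, testing can take a constant number of labels while error estimation takes polynomially many in the size of the domain (Fischer & Fortnow, 2006).

Our main result is that convexity removes this gap. **Every testable convex class is locally learnable under arbitrary labels**, with quasi-polynomial overhead and no further dependence on the pool or the class (Theorem 3). The engine is a local solver for linear inequalities whose label cost is polynomial in the inverse of the permitted fraction of violations (Theorem 4).

For the second question, we show that local learnability of Lipschitz functions is equivalent to a geometric covering condition (Theorem 6). Finally, no reduction from local learning to testing can have a fixed polynomial overhead (Theorem 8).

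Our predictions are close to one member of the class, whereas those of CALL-Lip equal one exactly. We bound labels and their cost, and make no claim about running time.

## 2 Related Work

**Active local learning.** Blum & Hu (2018) estimate the error of the best union of intervals with a number of labels independent of the number of intervals. Backurs et al. (2020) obtain $O(\eta^{-4}\log(1/\eta))$ labels per Lipschitz prediction on the line, at excess error $\eta$. Anonymous (2027) improve this to $O(\eta^{-3})$. Local correction of Lipschitz functions has also been studied on hypergrids (Lange et al., 2025) and in Gaussian space (Lange et al., 2026). These methods use the structure of their particular class.

**Testing and distance estimation.** Estimating the best-in-class error is essentially tolerant testing (Parnas et al., 2006), here in the $L_1$ distance (Berman et al., 2014). Testing is known to imply estimation under symmetry assumptions, notably for dense graph properties (Fischer & Newman, 2007) and affine-invariant properties (Hatami & Lovett, 2013). Our reduction assumes no symmetry. It uses convexity, one-sided error and finite precision instead.

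**Local computation.** Simulating distributed algorithms gives local algorithms for packing and covering problems, at a cost exponential in the number of rounds times the logarithm of the degree (Parnas & Ron, 2007). For matching in graphs of degree $\Delta$, Yoshida et al. (2012) achieve $\Delta^{O(1/\varepsilon^2)}$ queries. In bipartite graphs, Cohen & Roghani (2026) achieve $\Delta^{O(1/\varepsilon)}$, which is optimal (Behnezhad et al., 2023). Their bound is sharper than ours in that special case. Our solver allows arbitrary signs, unbounded supports and convex blocks.

The solver builds on multiplicative weights (Plotkin et al., 1995), optimistic updates (Rakhlin & Sridharan, 2013), and the dual-weighted quadratic regularizer of Sherman (2017). It samples constraints by sequential resampling (Gordon et al., 1993). Following fewer neighbors into later rounds is also an idea of Kapralov et al. (2020).

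## 3 Methodology

### 3.1 Preliminaries

Let $X$ be a finite pool with arbitrary hidden labels $y\in[0,1]^X$. Let $\mathcal F\subseteq[0,1]^X$ be nonempty, closed and convex. Two distributions on $X$ are known: $\mu$ weights the points whose labels may be bought, and $\nu$ weights the prediction targets. Their supports may be disjoint. Write

$$\operatorname{err}(g)=\sum_x\mu(x)|g(x)-y_x|,\qquad \mathrm{opt}=\min_{f\in\mathcal F}\operatorname{err}(f),\qquad \|g\|=\sum_x\frac{\mu(x)+\nu(x)}2|g(x)|,$$

and $\operatorname{dist}(g)=\min_{f\in\mathcal F}\|g-f\|$. Throughout, $\varepsilon,\gamma,\eta\in(0,1/2]$, and $C$ denotes universal constants.

**Definition 1.** *A local learner with $N$ labels draws one random seed. Given any $x$, it adaptively reads at most $N$ labels in the support of $\mu$ and returns a value $g(x)\in[0,1]$ determined by $x$, $y$ and the seed. It has error $\alpha$ if, for every $y$, there is a seed-dependent $\widetilde f\in\mathcal F$ with*

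$$\mathbb E\operatorname{err}(\widetilde f)\le\mathrm{opt}+\alpha,\qquad \mathbb E\|g-\widetilde f\|\le\alpha .$$

Such a learner has $\mathbb E|\operatorname{err}(g)-\mathrm{opt}|\le3\alpha$. Averaging its loss over $\lceil\alpha^{-2}\rceil$ draws from $\mu$ therefore gives an estimate with

$$\mathbb E\,|\widehat{\mathrm{opt}}-\mathrm{opt}|\le4\alpha\quad\text{from }(N+1)\lceil\alpha^{-2}\rceil\text{ labels.}\tag{1}$$

If eligible labels cost at most $c_s$, each prediction costs at most $Nc_s$. This bound can be compared with the price of the target before any purchase.

### 3.2 Local Learning from Tests

For a labeling $g$ and a set $S\subseteq X$, the version space with tolerance $\gamma$ is

$$V_\gamma(g,S)=\{f\in\mathcal F:\ |f(x)-g(x)|\le\gamma\text{ for all }x\in S\}.$$

**Definition 2.** *A $(Q,\rho,\gamma,\varepsilon)$-test is a distribution on nonempty sets $S$ of size at most $Q$ such that $\Pr_S\{V_\gamma(g,S)=\varnothing\}\ge\rho$ for every $g\in[0,1]^X$ with $\operatorname{dist}(g)>\varepsilon$.*

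Equivalently, this is a nonadaptive tester that never rejects a labeling lying uniformly within $\gamma$ of a member of $\mathcal F$. The sets $S$ may contain expensive points, whose labels the learner will not buy.

**Theorem 3.** *If $\mathcal F$ has a $(Q,\rho,\gamma,\varepsilon)$-test, then it has a local learner with error $5\varepsilon$ and*

$$N\le\left(\frac{Q}{\gamma\varepsilon}\right)^{\frac C\gamma\log\frac{Q}{\rho\gamma\varepsilon}}.\tag{2}$$

*The same bound holds with $Q=1$ if $\mathcal F$ has a linear test. This is a finitely supported distribution on inequalities $\langle a,f\rangle\le\beta$, valid on $\mathcal F$ and with $\|a\|_1=1$, such that $\Pr\{\langle a,g\rangle>\beta+\gamma\}\ge\rho$ whenever $\operatorname{dist}(g)>\varepsilon$.*

**Remark.** For fixed $\gamma$ and $\varepsilon$, the bound is quasi-polynomial in $Q/\rho$. It is polynomial in $1/\rho$ when $Q$ is fixed or the test is linear. By Eq. (1), the same statements hold for error estimation.

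Adaptive testers are covered at exponential cost. Suppose that a $Q$-query adaptive tester always accepts labelings uniformly within $2\gamma$ of $\mathcal F$, and rejects those at distance above $\varepsilon-\gamma$ with probability at least $\rho$. Run it on uniformly guessed multiples of $\gamma$, and let $S$ be its query set. With probability at least $(\gamma/2)^Q$, the guesses equal the rounded values of $g$. This gives a $(Q,\rho(\gamma/2)^Q,\gamma,\varepsilon)$-test.

### 3.3 A Local Solver for Linear Inequalities

A *system* has a finite coordinate set $I$, partitioned into blocks $B$ of size at most $b$. Each block has a nonempty compact convex domain $K_B\subseteq[0,1]^B$, and $K=\prod_BK_B$. There is also a distribution $\pi$ on finitely many inequalities

$$v_j(z)=\langle a_j,z\rangle-\beta_j\le0,\qquad\|a_j\|_1=1,\quad|\beta_j|\le1 .$$

The objective is $\operatorname{err}(z)=\sum_i\mu(i)|z_i-y_i|$ for a distribution $\mu$ on $I$. Only $y$ is unknown.

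**Theorem 4.** *For every system and $R\ge1$, there is a randomized procedure defining $\bar z\in K$ such that, for every $y$ and every $z^\star\in K$ satisfying all the inequalities,*

$$\mathbb E\operatorname{err}(\bar z)\le\operatorname{err}(z^\star)+\eta,\qquad\mathbb E\,\pi\{j:v_j(\bar z)>\gamma\}\le\eta/R .$$

*For every seed, each coordinate of $\bar z$ can be computed from at most $(b/\gamma\eta)^{(C/\gamma)\log(R/\gamma\eta)}$ labels in the support of $\mu$.*

The procedure maintains a weight $W_j^t$ for each inequality. Put $h_j(z)=\sum_i|a_{ji}|z_i^2$ and

$$L_t(z)=\operatorname{err}(z)+\sum_j\pi_jW_j^tv_j(z),\qquad\Gamma_t(z)=\sum_j\pi_jW_j^th_j(z).$$

Both functions are sums over coordinates, so blocks can minimize them separately.

> **Algorithm 1** Local solver
>
> **Require:** $k=\lceil b(600/\gamma\eta)^2\rceil$ and $T=\lceil C\gamma^{-1}\log(R/\gamma\eta)\rceil$
>
> Set $W_j^1=\eta/200$. For $t=1,\dots,T$:
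>
> 1. In each block, form sampled versions $\widehat L_t,\widehat\Gamma_t$ of $L_t,\Gamma_t$ as in Section A.1.
> 2. Let $z^t$ minimize $\sum_{\tau\le t}\widehat L_\tau+\widehat\Gamma_t$ over $K$, breaking ties lexicographically in each block.
> 3. For each $j$, draw $k$ independent coordinates $i$ with probabilities $|a_{ji}|$. Let $\widehat v_j^t$ and $\widehat h_j^t$ be the sample means of $\operatorname{sgn}(a_{ji})z_i^t-\beta_j$ and $(z_i^t)^2$. Set $u_j^t=\widehat v_j^t-\gamma/2$.
> 4. Set $W_j^{t+1}=W_j^1\exp\big[\big(\sum_{\tau\le t}u_j^\tau+u_j^t-\widehat h_j^t\big)/100\big]$.
>
> **Return** $\bar z=T^{-1}\sum_tz^t$.

All samples are fixed by the seed, and a request evaluates only the quantities it needs.

The difficulty is in step 1. A few unknown inequalities may carry most of the weight at a coordinate, and searching for them afresh in every round would multiply the cost by a power of $R$ per round. However, weights change by at most a factor of two between rounds. We therefore begin with many candidates and resample geometrically fewer as their weights are updated. Many candidates are evaluated in the cheap early rounds and few in the expensive late ones. The recursion then branches at a rate independent of $R$.

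**Auxiliary coordinates.** Systems can also express global budgets. Take any graph, a distribution $w$ on its edges, and $r\in(0,1]$. Consider the total-variation class $\sum_{uv}w_{uv}|f(u)-f(v)|\le r$.

Introduce coordinates $t_{uv}$. Give each inequality $\pm(z_u-z_v)\le t_{uv}$ mass $w_{uv}/4$, and give $\sum w_{uv}t_{uv}\le r$ mass $1/2$. If the normalized inequalities violated by more than $\gamma$ have mass below $\gamma$, then $z$ has total variation at most $r+8\gamma$. Scaling $z$ into the class moves it by at most $8\gamma/r$. With $\gamma=r\varepsilon/8$, $R=1/\gamma$ and $\eta=\varepsilon$, Theorem 4 gives a local learner whose label count depends only on $r$ and $\varepsilon$.

### 3.4 Local Lipschitz Learning on Metric Spaces

Let $(X,d)$ be a finite metric space, let $\nu=\mu$, and let $\mathcal F$ contain all $1$-Lipschitz functions into $[0,1]$. A Lipschitz constant $L$ is absorbed into $d$. We now allow the learner to decline a prediction, which corresponds to buying the target directly. In return we require a pointwise guarantee.

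Call a learner *$\alpha$-certified* if it has the following two properties.

1. For every seed and every $y$, one $f\in\mathcal F$ satisfies $|g(x)-f(x)|\le\alpha$ at all answered points.
2. For every $y$, the expected $\mu$-mass of declined points is at most $\alpha$, and $\mathbb E\sum_{x\text{ answered}}\mu(x)|g(x)-y_x|\le\mathrm{opt}+\alpha$.

Let $\Lambda(\alpha)$ be the least number of labels per prediction of such a learner. It is governed by the following relative of well-separated pair decompositions (Callahan & Kosaraju, 1995).

**Definition 5.** *The pair-cover load $H(\alpha)$ is the least $h$ for which there is a random finite family of triples $(A,B,r)$, with $A,B\subseteq X$ and $r\in[0,1]$, such that:*

- *(P1) Each point lies in at most $h$ of the sets $A$ and at most $h$ of the sets $B$.*
- *(P2) Each ordered pair $(x,x')$ lies in some $A\times B$ with $r\le d(x,x')+\alpha$.*
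- *(P3) For each $f\in\mathcal F$ there is a random set $E$, with $\mathbb E\mu(E)\le\alpha$, such that $f(x)-f(x')\le r$ for every triple and all $x\in A\setminus E$, $x'\in B\setminus E$.*

**Theorem 6.** *For every $(X,d,\mu)$, with $s=(2/\varepsilon)^{\Lambda(\varepsilon)}$,*

$$\Lambda(14\sqrt\varepsilon)\le\big(H(\varepsilon)/\varepsilon\big)^{(C/\varepsilon)\log(1/\varepsilon)},\qquad H(6\sqrt\varepsilon)\le2^s(4/\varepsilon)^{2(2/\varepsilon)^s}.$$

*Hence, over any family of spaces and distributions, $\Lambda(\alpha)$ is bounded for every $\alpha>0$ if and only if $H(\alpha)$ is bounded for every $\alpha>0$.*

**Corollary 7.** *Let $X$ be a set of vertices in a weighted graph with no $K_r$ minor, under the shortest-path metric. Then $\Lambda(\varepsilon)$ is bounded in terms of $r$ and $\varepsilon$ alone, for every $\mu$ and every Lipschitz constant. For trees and planar graphs, $\Lambda(\varepsilon)\le\exp(C\varepsilon^{-2}\log^2(1/\varepsilon))$.*

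**Remark.** A unit ball in these spaces can contain arbitrarily many separated points. Fitting each bounded piece of a partition, as CALL-Lip does, would therefore need an unbounded number of labels.

### 3.5 Analysis of the Lower Bound on Query Cost

The exponent in Eq. (2) must grow almost linearly in $1/\gamma$, even for adaptive learners that may read any label exactly.

**Theorem 8.** *For every sufficiently large integer $m$, there are $\gamma=\Theta(1/(m\log^{3/2}m))$ and $\varepsilon=\Theta(1/\log m)$ with the following property. For arbitrarily large $Q$, some convex class with $\mu=\nu$ has a $(Q,1/2,\gamma,\varepsilon)$-test, while every local learner for it with error $5\varepsilon$ uses at least $Q^{m/3}$ labels.*

The class consists of approximate executions of a fast Fourier transform. An execution can be checked gate by gate. Deciding whether its two ends admit a valid execution is the Forrelation problem of Aaronson & Ambainis (2015). Section C gives the proof.

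## 4 Conclusion

For convex classes, the ability to refute realizability from a few imprecise labels already gives local learning and error estimation without realizability. For Lipschitz functions, bounded pair-cover load is necessary and sufficient for certified local learning. We do not know whether the factor $\log Q$ in the exponent of Theorem 3 is needed, and the two bounds in Theorem 6 are quantitatively far apart. Testers with two-sided error are not covered.

## A Proofs for the Local Solver and the Reduction

We first define the sampling step and bound its error and cost. We then prove a deterministic inequality for one constraint and combine the two.

Set $\theta=1/100$, $\Phi_t=\sum_j\pi_jW_j^t$ and $\alpha=48\sqrt{b/k}\le\gamma\eta/12$. When $j$ is fixed we omit it and write

$$P^t=\sum_{\tau=1}^tu^\tau,\qquad\xi^t=P^{t-1}+u^{t-1}-\widehat h^{t-1},\qquad u^0=\widehat h^0=0 .$$

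Thus $W^t=W^1e^{\theta\xi^t}$. Since $|u^t|\le3$ and $\widehat h^t\in[0,1]$,

$$\frac{W^{t+1}}{W^t}=\exp\big[\theta(2u^t-u^{t-1}-\widehat h^t+\widehat h^{t-1})\big]\in[1/2,2].\tag{3}$$

### A.1 Sampling within a block

A block $B$ has two kinds of *terms*, each attached to a coordinate $i\in B$.

- A label term has weight $\mu(i)$. It contributes $|z_i-y_i|$ to $L_t$ and zero to $\Gamma_t$.
- A constraint term $(j,i)$ has weight $\pi_j|a_{ji}|W_j^t$. It contributes $\operatorname{sgn}(a_{ji})z_i-\beta_j$ to $L_t$ and $z_i^2$ to $\Gamma_t$.

Let $\omega_t$ be this measure on the terms of $B$, and let $|\omega_t|$ be its total mass. These masses sum to $1+\Phi_t$ over all blocks. The measure $\omega_1$ is known without labels. By Eq. (3), $\omega_{\tau+1}=m_\tau\omega_\tau$ for a multiplier $m_\tau$ with values in $[1/2,2]$.

Let $\operatorname{Res}_n(\omega)$ draw $n$ independent terms from $\omega/|\omega|$ and give each mass $|\omega|/n$. The zero measure is left unchanged. In round $t$, use fresh randomness to compute

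$$\widetilde\omega_1=\omega_1,\qquad\widehat\omega_\tau=\operatorname{Res}_{k64^{t-\tau}}(\widetilde\omega_\tau)\ \ (\tau\le t),\qquad\widetilde\omega_{\tau+1}=m_\tau\widehat\omega_\tau\ \ (\tau<t).$$

Define $\widehat L_t$ and $\widehat\Gamma_t$ by replacing $\omega_t$ with $\widehat\omega_t$ in every block. Put

$$\delta_t=\sup_{[0,1]^I}|\widehat L_t-L_t|+\sup_{[-1,1]^I}|\widehat\Gamma_t-\Gamma_t| .$$

**Lemma 9.** *Conditional on rounds $1,\dots,t-1$, we have $\mathbb E\delta_t\le\alpha(1+\Phi_t)$. On any one block, $z^1,\dots,z^t$ can be computed from at most $(300k^2)^t$ labels.*

*Proof.* Suppose that each term carries an $A$-Lipschitz function $\psi$ of its coordinate, with $|\psi(0)|\le A$. Let $D_n$ be the empirical law of $n$ independent terms from a law $D$. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_{z\in[-1,1]^B}|(D_n-D)\psi(z)|\le\frac{2A}{\sqrt n}+\frac{4A}n\sum_{i\in B}\mathbb E\Big|\sum_{r:i_r=i}\sigma_r\Big|\le6A\sqrt{b/n}.\tag{4}$$

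Here $i_r$ is the coordinate of the $r$th term and the $\sigma_r$ are independent signs. The last step uses Cauchy–Schwarz.

The earlier rounds determine $m_1,\dots,m_{t-1}$. With $M_\tau=m_\tau\cdots m_{t-1}$ and $M_t=1$, we have the telescoping identity

$$\widehat\omega_t-\omega_t=\sum_{\tau=1}^tM_\tau(\widehat\omega_\tau-\widetilde\omega_\tau).$$

Resampling is unbiased, so $\mathbb E|\widetilde\omega_\tau|=|\omega_\tau|\le2^{t-\tau}|\omega_t|$. Apply Eq. (4) conditional on $\widetilde\omega_\tau$, with $A=2\cdot2^{t-\tau}$ and $n=k64^{t-\tau}$. In expectation, the $\tau$th summand contributes at most $12\cdot2^{-(t-\tau)}\sqrt{b/k}\,|\omega_t|$ to either supremum. Summing over $\tau$, both suprema and all blocks proves the first claim.

Let $N_t$ bound the labels needed to compute the sampled functions of rounds $1,\dots,t$ on one block, with $N_0=0$. These functions determine $z^1,\dots,z^t$ there. By Eq. (3), evaluating $m_\tau$ at one term needs at most $2k$ coordinates of $z^\tau$ and $z^{\tau-1}$. The final sample needs at most $k$ labels. Hence

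$$N_t\le N_{t-1}+k+\sum_{\tau<t}2k^2\,64^{t-\tau}N_\tau .$$

Assume $N_\tau\le(300k^2)^\tau$ for $\tau<t$. The right side is then at most $(1/150+128/236)(300k^2)^t$, which completes the induction. □

### A.2 An inequality for one constraint

Fix $j$, and write

$$v^t=v_j(z^t),\quad h^t=h_j(z^t),\quad\Delta^t=h_j(z^t-z^{t-1}),\quad\zeta^t=|\widehat v^t-v^t|+|\widehat h^t-h^t|\le3 .$$

**Lemma 10.** *On every realization,*

$$G_j:=\sum_{t=1}^TW^tv^t+\sum_{t=2}^T\big[(W^t-W^{t-1})h^t+W^{t-1}\Delta^t\big]\ \ge\ 94W^T-101W^1+\sum_{t=1}^TW^t\Big(\frac\gamma2-3\zeta^t\Big).$$

*Proof.* Write $D_t=W^t-W^{t-1}$. By Eq. (3), $|D_t|\le W^t$. Therefore

$$G_j\ge\widehat G+\sum_tW^t(\gamma/2-\zeta^t)+\sum_{t\ge2}W^{t-1}\Delta^t,\qquad\widehat G:=\sum_tW^tu^t+\sum_{t\ge2}D_t\widehat h^t.\tag{5}$$

Put $e_t=P^{t-1}-\widehat h^t-\xi^{t-1}$. Summation by parts gives

$$\widehat G=W^TP^T-\sum_{t\ge2}D_t(\xi^{t-1}+e_t).$$

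The function $\mathcal E(W)=(W/\theta)(\log(W/W^1)-1)$ satisfies $\mathcal E'(W^t)=\xi^t$ and $\mathcal E''(W)=1/(\theta W)$. Taylor's theorem with Eq. (3), and the arithmetic–geometric mean inequality, give

$$D_t\xi^{t-1}\le\mathcal E(W^t)-\mathcal E(W^{t-1})-\frac{D_t^2}{4\theta W^{t-1}},\qquad D_te_t\le\frac{D_t^2}{4\theta W^{t-1}}+\theta W^{t-1}e_t^2 .$$

We have $\mathcal E(W^T)=W^T(\xi^T-100)$, $\mathcal E(W^1)=-100W^1$ and $P^T-\xi^T\ge-6$. Adding over $t$ yields

$$\widehat G\ge94W^T-100W^1-\theta\sum_{t\ge2}W^{t-1}e_t^2.\tag{6}$$

It remains to bound $e_t$. We have $|e_2|\le4$. For $t\ge3$,

$$e_t=\widehat v^{t-1}-\widehat v^{t-2}-(\widehat h^t-\widehat h^{t-2}).$$

Cauchy–Schwarz gives $|v^t-v^{t-1}|\le\sqrt{\Delta^t}$ and $|h^t-h^{t-1}|\le2\sqrt{\Delta^t}$. Thus $|e_t|\le3\sqrt{\Delta^{t-1}}+2\sqrt{\Delta^t}+\zeta^t+\zeta^{t-1}+\zeta^{t-2}$. Since each $\zeta$ is at most three,

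$$e_t^2\le27\Delta^{t-1}+12\Delta^t+27(\zeta^t+\zeta^{t-1}+\zeta^{t-2}).$$

Shifting the weights by Eq. (3), we obtain

$$\theta\sum_{t\ge2}W^{t-1}e_t^2\le W^1+0.66\sum_{t\ge2}W^{t-1}\Delta^t+1.35\sum_tW^t\zeta^t .$$

Substitution into Eqs. (5) and (6) proves the lemma. □

### A.3 Proof of the solver guarantee

*Proof of Theorem 4.* The label bound follows from Lemma 9 with $t=T$.

Let $\Psi_t=\sum_{\tau\le t}\widehat L_\tau+\widehat\Gamma_t$. This is a convex function plus the nonnegative quadratic form $\widehat\Gamma_t$. Optimality of $z^{t-1}$ over the convex set $K$ therefore gives

$$\Psi_{t-1}(z^t)\ge\Psi_{t-1}(z^{t-1})+\widehat\Gamma_{t-1}(z^t-z^{t-1}).$$

Also $\Psi_t=\Psi_{t-1}+\widehat L_t+\widehat\Gamma_t-\widehat\Gamma_{t-1}$ and $\Psi_1\ge\widehat L_1$. Summing over $t$,

$$\sum_t\widehat L_t(z^t)+\sum_{t\ge2}\big[(\widehat\Gamma_t-\widehat\Gamma_{t-1})(z^t)+\widehat\Gamma_{t-1}(z^t-z^{t-1})\big]\le\Psi_T(z^T)\le\Psi_T(z^\star).$$

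Replacing the sampled functions by the true ones on both ends costs at most $3\sum_t\delta_t$. Feasibility gives $L_t(z^\star)\le\operatorname{err}(z^\star)$, and $\Gamma_T(z^\star)\le\Phi_T$. Hence

$$\sum_t\operatorname{err}(z^t)+\sum_j\pi_jG_j\le T\operatorname{err}(z^\star)+\Phi_T+3\sum_t\delta_t .$$

The draws in step 3 occur after $W^t$ and $z^t$ are fixed. The conditional mean of $\zeta_j^t$ is therefore at most $2/\sqrt k\le\alpha$. Lemmas 9 and 10 now give

$$\sum_t\mathbb E\operatorname{err}(z^t)+93\,\mathbb E\Phi_T\le T(\operatorname{err}(z^\star)+3\alpha)+\frac{101\eta}{200}+\Big(6\alpha-\frac\gamma2\Big)\sum_t\mathbb E\Phi_t\le T(\operatorname{err}(z^\star)+\eta).$$

Convexity of $\operatorname{err}$ proves the first guarantee. The same inequality shows $\mathbb E\Phi_T\le T$.

For each $j$, the quantity $k\sum_t(v_j^t-\widehat v_j^t)$ is a sum of $kT$ martingale differences bounded by two. Azuma's inequality gives

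$$\Pr\Big\{\sum_t(v_j^t-\widehat v_j^t)>\gamma T/4\Big\}\le e^{-k\gamma^2T/128}\le e^{-T}.$$

Outside this event, $v_j(\bar z)>\gamma$ implies $P^T\ge\gamma T/4$. Since $\xi^T\ge P^T-7$, it also implies $W_j^T\ge(\eta/200)e^{\gamma T/400-1}$. Consequently

$$\mathbb E\,\pi\{j:v_j(\bar z)>\gamma\}\le e^{-T}+\frac{200eT}\eta e^{-\gamma T/400}\le\frac\eta R,$$

provided that the constant in $T$ is large enough. □

### A.4 Proof of the reduction

*Proof of Theorem 3.* Give each $x\in X$ its own block $[0,1]$. For every set $S$ in the support of the test, add a block $(z_{S,x})_{x\in S}$ whose domain is the restriction $\mathcal F|_S$. This domain is compact and convex. The new coordinates have zero weight under $\mu$.

To draw from $\pi$, draw $S$ from the test, then a uniform $x\in S$ and a uniform sign, and take the inequality

$$\pm(z_x-z_{S,x})/2\le0 .$$

Every $f\in\mathcal F$ extends to a feasible point. Apply Theorem 4 with $b=Q$, tolerance $\gamma/2$, $\eta=\varepsilon$ and $R=2Q/\rho$. Return $g=\bar z|_X$, so that $\mathbb E\operatorname{err}(g)\le\mathrm{opt}+\varepsilon$.

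If $V_\gamma(g,S)$ is empty, the values in the block of $S$ differ from $g$ by more than $\gamma$ at some point. Thus $\operatorname{dist}(g)>\varepsilon$ implies that inequalities of mass at least $1/R$ are violated by more than $\gamma/2$. By Markov's inequality this has probability at most $\varepsilon$. Hence $\mathbb E\operatorname{dist}(g)\le2\varepsilon$.

Let $\widetilde f$ be a member of $\mathcal F$ nearest to $g$. Then $\operatorname{err}(\widetilde f)\le\operatorname{err}(g)+2\|g-\widetilde f\|$, so $\mathbb E\operatorname{err}(\widetilde f)\le\mathrm{opt}+5\varepsilon$.

For a linear test, use its inequalities directly, with $b=1$, tolerance $\gamma$ and $R=1/\rho$. Validity forces $\beta\ge-1$, and any $\beta>1$ can be replaced by one. The rest of the argument is unchanged. □

## B Proofs for Local Lipschitz Learning

### B.1 From a pair cover to a learner

*Proof of the first bound in Theorem 6.* Draw a family of triples $e=(A_e,B_e,r_e)$ witnessing $h=H(\varepsilon)$. Introduce scalar coordinates $g_x,s_x$ for each point and $p_e$ for each triple. Point $x$ owns the inequalities

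$$\tfrac13(g_x-s_x-p_e)\le0\quad(x\in A_e),\qquad\tfrac13(p_e-r_e-g_x-s_x)\le0\quad(x\in B_e).$$

Let $\pi$ draw $x\sim\mu$ and then a uniform inequality owned by $x$. Use the objective $(\operatorname{err}(g)+2\mu(s))/3$, where $\mu(s)=\sum_x\mu(x)s_x$. This has the required form when each $s_x$ is given the known label zero.

Let $f^\star$ be optimal, with exceptional set $E$ from (P3). Take $g=f^\star$ and $s=\mathbf 1_E$. Let $p_e$ be the maximum of $f^\star$ on $A_e\setminus E$, or zero if this set is empty. This point is feasible.

Apply Theorem 4 with $b=1$, $\gamma=\eta=\varepsilon$ and $R=2h$. Call $x$ *good* if none of its inequalities is violated by more than $\varepsilon$, and *bad* otherwise. Each point owns at most $2h$ inequalities, so the output satisfies

$$\mathbb E[\operatorname{err}(g)+2\mu(s)]\le\mathrm{opt}+5\varepsilon,\qquad\mathbb E\mu(\text{bad})\le\varepsilon.\tag{7}$$

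For good $x,x'$, property (P2) gives $g_{x'}-s_{x'}\le g_x+s_x+d(x,x')+7\varepsilon$. Define the usual Lipschitz envelope

$$f(x)=\max\Big\{0,\ \max_{x'\text{ good}}\big(g_{x'}-s_{x'}-d(x,x')\big)\Big\}.$$

Then $f\in\mathcal F$, and $|f(x)-g_x|\le s_x+7\varepsilon$ at every good point. It follows that

$$\mathrm{opt}\le\operatorname{err}(f)\le\operatorname{err}(g)+\mu(s)+7\varepsilon+\mu(\text{bad}).$$

Comparison with Eq. (7) gives $\mathbb E\mu(s)\le13\varepsilon$.

The learner answers $g_x$ if $x$ is good and $s_x\le\sqrt\varepsilon$, and declines otherwise. Every answer is within $8\sqrt\varepsilon$ of $f$. The expected declined mass is at most $\varepsilon+13\sqrt\varepsilon$, and Eq. (7) bounds the loss. The learner is therefore $14\sqrt\varepsilon$-certified. Each decision reads at most $2h+2$ coordinates of the solver, which gives the stated label bound. □

### B.2 From a learner to a pair cover

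*Proof of the second bound in Theorem 6.* Let $G$ be the set of multiples of $\varepsilon$ in $[0,1]$, so $|G|\le2/\varepsilon$. Fix the seed of an $\varepsilon$-certified learner with $\Lambda(\varepsilon)$ labels. On labelings in $G^X$, its decision tree at $x$ involves a set $N(x)$ of at most $s$ points.

For $S\subseteq N(x)$, define the *$S$-type* of $x$ as follows. For every $\sigma\in G^S$, consider the answers at $x$ over all labelings in $G^X$ that extend $\sigma$. The type records the largest answer rounded up and the smallest rounded down, both to multiples of $\varepsilon$. If all these labelings are declined, it records that fact. There are at most $(4/\varepsilon)^{2(2/\varepsilon)^s}$ types for each $S$.

For every $S$ and ordered pair of $S$-types, form one triple. Its sets $A$ and $B$ contain the points of the first and second type. Its value $r$ is

$$2\sqrt\varepsilon+\max_\sigma\big(\text{upper value of the first type at }\sigma-\text{lower value of the second at }\sigma\big),$$

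clipped to $[0,1]$. The maximum is over those $\sigma$ at which both types have answers, and $r=0$ if there are none. Each point has at most $2^s$ choices of $S$, which gives (P1) with the claimed load.

For (P2), take $S=N(x)\cap N(x')$. Once $\sigma$ is fixed, the decisions at $x$ and $x'$ depend on disjoint sets of labels. One labeling therefore attains both the largest answer at $x$ and the smallest at $x'$. Certification bounds their difference by $d(x,x')+2\varepsilon$. After rounding, $r\le d(x,x')+4\varepsilon+2\sqrt\varepsilon\le d(x,x')+6\sqrt\varepsilon$.

For (P3), let $y$ be $f$ rounded down to $G$, so that $\mathrm{opt}\le\varepsilon$. Over the random seed,

$$\mathbb E\sum_{x\text{ answered}}\mu(x)|g(x)-f(x)|\le3\varepsilon .$$

Let $E$ contain the declined points and those with $|g(x)-f(x)|>\sqrt\varepsilon$. Then $\mathbb E\mu(E)\le4\sqrt\varepsilon$. For $x\in A\setminus E$ and $x'\in B\setminus E$, the choice $\sigma=y|_S$ gives

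$$f(x)-f(x')\le\min\{1,\ g(x)-g(x')+2\sqrt\varepsilon\}\le r.\qquad\square$$

### B.3 Minor-free metrics

A $(1+\varepsilon)$-tree cover is a family of weighted trees containing $X$ such that every tree metric dominates $d$, and every pair has stretch at most $1+\varepsilon$ in some tree. Planar metrics have such covers with $\operatorname{poly}(1/\varepsilon)$ trees (Chang et al., 2023). For $K_r$-minor-free metrics, the number of trees can be bounded in terms of $r$ and $\varepsilon$ (Chang et al., 2024). Rescaling $d$ preserves these statements.

*Proof of Corollary 7.* By Theorem 6, it suffices to show that a cover with $n$ trees gives $H(5\varepsilon)\le Cn/\varepsilon^2$.

Root each tree $\mathcal T$ and regard its edges as intervals. Call a point a *hub* if its depth is a multiple of $\varepsilon$. For a hub $p$ and an integer $0\le i\le\lceil2/\varepsilon\rceil$, let $A_{p,i}$ contain the points $x\in X$ at or below $p$ with $\lceil d_{\mathcal T}(x,p)/\varepsilon\rceil=i$. Take the triple $(X,X,1)$ and all triples

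$$\big(A_{p,i},\ A_{p,j},\ \min\{1,(i+j)\varepsilon\}\big).$$

For each tree and each $i$, a point belongs to at most one set $A_{p,i}$. This gives (P1). Domination gives (P3) with $E=\varnothing$.

Pairs at distance at least one are covered by $(X,X,1)$. Any other pair has $d_{\mathcal T}(x,x')\le d(x,x')+\varepsilon$ in some tree. Let $p$ be the lowest hub at or above their common ancestor. Both points are within distance two of $p$, and their indices satisfy $(i+j)\varepsilon\le d_{\mathcal T}(x,x')+4\varepsilon$. This proves (P2). □

## C Proof of the Lower Bound on Query Cost

Let $\mathsf H_n$ be the orthogonal Walsh–Hadamard matrix of order $n$, a power of two. We use the following result on Real Forrelation.

**Lemma 11** (Aaronson & Ambainis, 2015, Theorem 2 and Section 4). *Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Let $\xi'$ be either $\mathsf H_n\xi$ or an independent standard Gaussian vector. Distinguishing the two cases with probability $2/3$ requires $\Omega(\sqrt n/\log n)$ adaptive queries to the entries of $(\xi,\xi')$.*

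*Proof of Theorem 8.* We work with values in $[-1,1]$. An affine rescaling to $[0,1]$ halves all tolerances and errors. For $m\ge16$, set

$$\sigma^2=\frac1{8\log m},\quad\gamma_0=\frac\sigma{2m},\quad\varepsilon=\frac{\sigma^2}{12800},\quad\gamma=\frac{\varepsilon\gamma_0}8,\quad\kappa=\frac{\gamma^2}m,\quad\rho=\frac{\varepsilon\kappa^m}{m^4}.$$

Let $q$ be a power of two, tending to infinity with $m$ fixed. Write $|\cdot|_2$ for the root-mean-square norm.

**The class.** The pool has layers $0,\dots,m$, each indexed by $[q]^m$. A *gate* at stage $l\in[m]$ is a line of $q$ indices along digit $l$. It reads the values $u$ on this line in layer $l-1$ and the values $v$ in layer $l$. Its *residual* is $|v-\mathsf H_qu|_2$.

Let $\mathcal F$ contain the labelings whose residuals are all at most $\gamma_0$. This class is closed and convex. Let $\mu=\nu$ be uniform on layers $0$ and $m$.

**The test.** Read $\lceil1/\rho\rceil$ independent uniform gates, so $Q=2q\lceil1/\rho\rceil$. Call a gate *bad* for $g$ if its residual exceeds $\gamma_0+2\gamma$. Reading a bad gate empties the version space. It therefore suffices to show that $\operatorname{dist}(g)\le\varepsilon$ whenever less than a $\rho$ fraction of gates is bad.

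For $1\le a\le b\le m$, an *$[a,b]$-cell* fixes the digits outside $[a,b]$ and contains all gates of stages $a,\dots,b$ with those digits. It has at most $mq^{b-a}$ gates. Call it *heavy* if it contains at least $(\kappa q)^{b-a}$ bad gates, and *erase* every gate in a heavy cell. Every bad gate is erased, since it is a heavy cell by itself. Cells with the same interval are disjoint, so the number of erased gates is at most $m^3\kappa^{-m}$ times the number of bad gates.

Consider an unerased gate at stage $l<m$. It shares one point with each of $q$ gates at stage $l+1$. An erased neighbor lies in a heavy $[a,b]$-cell with $a=l+1$, because a cell with $a\le l$ would also contain our gate. For fixed $b$, distinct neighbors lie in distinct $[l+1,b]$-cells. All these cells lie inside the $[l,b]$-cell of our gate, which is not heavy. Fewer than $\kappa q$ of them can therefore be heavy. Summing over $b$, fewer than $\kappa mq=\gamma^2q$ neighbors at stage $l+1$ are erased. The symmetric argument applies to stage $l-1$.

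Set $g$ to zero at all points of erased gates. Erased gates now have residual zero. In any other gate, each of $u$ and $v$ changes by at most $\gamma$ in norm. Its residual is thus at most $\gamma_0+4\gamma=(1+\varepsilon/2)\gamma_0$. Division by $1+\varepsilon/2$ gives a member of $\mathcal F$ and moves every value by at most $\varepsilon/2$. The zeroed points have $\mu$-mass at most $m^4\kappa^{-m}\rho/2=\varepsilon/2$. Hence $\operatorname{dist}(g)\le\varepsilon$.

**The hard labelings.** Take $n=q^m$ in Lemma 11. Label layers $0$ and $m$ by $y^0=\operatorname{clip}(\sigma\xi)$ and $y^m=\operatorname{clip}(\sigma\xi')$, where clipping is to $[-1,1]$. Label all other points zero. For a standard Gaussian $Z$,

$$\mathbb E(|\sigma Z|-1)_+^2\le4\sigma^2e^{-1/(2\sigma^2)}=4\sigma^2m^{-4}\le(\gamma_0/4)^2.\tag{8}$$

Suppose first that $\xi'=\mathsf H_n\xi$. Since $\mathsf H_n=\mathsf H_q^{\otimes m}$, applying the stages exactly to $\sigma\xi$ produces layers with law $N(0,\sigma^2I)$, the last being $\sigma\xi'$. Clip every layer. On one line, the norm of the clipping error is a $(\sigma/\sqrt q)$-Lipschitz function of a standard Gaussian vector. By Eq. (8) and Gaussian concentration, it exceeds $\gamma_0/2$ with probability at most $e^{-q/(128m^2)}$. A union bound over the $2mq^{m-1}$ gate inputs and outputs shows that $\mathrm{opt}=0$ with probability $1-o(1)$.

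Suppose instead that $\xi'$ is independent. Then $|y^m-\mathsf H_ny^0|_2^2$ converges in probability to $2\,\mathbb E\operatorname{clip}(\sigma Z)^2$, which exceeds $\sigma^2$ by Eq. (8). Every $f\in\mathcal F$ satisfies $|f^m-\mathsf H_nf^0|_2\le m\gamma_0=\sigma/2$, because each stage is orthogonal. So, with probability $1-o(1)$, every $f\in\mathcal F$ has

$$|f^0-y^0|_2+|f^m-y^m|_2\ge\sigma/2 .$$

Its mean squared error is then at least $\sigma^2/16$. Pointwise errors are at most two, so $\mathrm{opt}\ge\sigma^2/32$.

By Eq. (1), a learner with error $5\varepsilon$ and $N$ labels estimates $\mathrm{opt}$ with expected error at most $20\varepsilon=\sigma^2/640$. Thresholding the estimate at $\sigma^2/64$ distinguishes the two cases with probability $0.9-o(1)$. Lemma 11 gives

$$(N+1)\lceil(5\varepsilon)^{-2}\rceil=\Omega\big(q^{m/2}/(m\log q)\big).$$

Both $\varepsilon$ and $Q/q$ depend only on $m$. Therefore $N\ge Q^{m/3}$ for all sufficiently large $q$. □
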